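\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathbf{A}}
\begin{document}

\title{Sub-Nyquist Carrier and DOA Recovery Without the Narrowband Approximation: Almost Every Planar Array of $2M+1$ Sensors Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carrier frequencies and directions of arrival (DOAs) can be estimated jointly from sub-Nyquist samples by equipping every sensor of an array with the same single channel of the modulated wideband converter (MWC). The known guarantee for this architecture uses $2M+1$ sensors for $M$ transmissions. It assumes uncorrelated sources, distinct electronic angles and the narrowband approximation. In this work, we keep the propagation delays exact and determine how many sensors are needed to recover every scene from noiseless samples. The transmissions may be coherent, overlap in frequency or share a direction. For sources and sensors in a plane, we prove that almost every array of $2M+1$ sensors determines all DOAs and the signal arriving from each, for every $M$. No array of $2M$ sensors does, provided that $2M$ channels together sample at most at the Nyquist rate. The minimal rate of the architecture is then $(2M+1)B$ for bands of width $B$, one channel above the minimal rate of blind spectrum recovery alone. In three dimensions, the corresponding number is $2M+2$ for all sufficiently large $M$. Both results follow from rank theorems stating that generic arrays have no wideband ambiguities. They concern exact identifiability and do not bound noise sensitivity or computational cost.
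\end{abstract}

\section{Introduction}

A cognitive radio has to find out which parts of a wide spectrum are occupied, and it benefits from knowing where the transmissions come from. For the first task, the fundamental limit is known. Blind recovery of $M$ bands of width $B$ requires the rate $2MB$ \cite{ME09}, which the modulated wideband converter (MWC) attains \cite{ME10}. It is natural to ask how much more is needed when the directions of arrival (DOAs) are unknown as well.

Stein, Yair, Cohen and Eldar \cite{cascade} distribute the MWC over an array, with one identical channel per sensor. Their CaSCADE system uses an L-shaped array of $2M+1$ sensors. Its guarantee assumes uncorrelated narrowband sources, an exactly known covariance, and distinct electronic angles along each arm. The guarantee for its compressed sensing version also assumes that the steering matrix is unambiguous, a property which the authors note is customarily postulated rather than proved. Later receivers use delay networks and second-order statistics \cite{wang} or sparse geometries \cite{liuwei}.

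Lack of ambiguity is an old difficulty. The uniqueness theorem of Wax and Ziskind \cite{wax} presupposes that steering vectors are linearly independent. Conditions for this were studied in \cite{godara,lo,tan}, and the ambiguities of thinned linear arrays were analyzed in \cite{matter,pesavento}. Once each source has two or more parameters, the Vandermonde argument is lost. For freely designed responses, the question becomes that of $k$-regular maps \cite{bjjm}. For point sensors in the plane, a hyperbolic cross of size $O(M\log M)$ suffices \cite{dkp}. Generic positions can be treated by counting parameters \cite{sontag}, but this pays for the unknown direction of every source, and leaves an overhead proportional to $M$. Bandwidth is known to help in direction finding \cite{liang,stmusic,zhou}. However, we know of no result giving the number of sensors with which it removes all ambiguities, for arbitrary waveforms and aliased carriers.

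In this work, we show that with exact delays the overhead does not grow with $M$. In the plane, almost every array of $2M+1$ sensors recovers every scene of $M$ transmissions. The exceptional set of arrays does not depend on the scene, and there is no restriction on the aperture. In space, the same holds with $2M+2$ sensors when $M$ is large. Both numbers are minimal for this architecture when $2M$ channels together sample at most at the Nyquist rate.

The difficulty is that the directions are chosen after the array. Two competing planar scenes have $2M$ free angles, which may be tuned to cancel terms in the minors of the steering matrix. We show that such cancellations would persist on a large linear space of sensor positions. The sensors could then slide along the zero curves of fixed exponential sums. We rule this out by a curvature argument and Ax's theorem \cite{ax}. In space, we count coincidences among exponents instead. Counting algebraic relations imposed on generic data is a standard device, used for example in \cite{mps,abs}.

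This paper is organized as follows. Section~\ref{sec:model} formulates the problem. Section~\ref{sec:main} states the recovery theorems and reduces them to two rank theorems. These are proved in Section~\ref{sec:plane} for planar arrays and in Section~\ref{sec:space} for volumetric arrays.

\section{Problem Formulation}\label{sec:model}

\subsection{Signal Model}

Let $d\in\{2,3\}$, and choose units in which the propagation speed is $1$. A transmission is a finite-energy signal
\[
g_i(t)=s_i(t)e^{j2\pi f_it},
\]
where $s_i$ is bandlimited to $[-B/2,B/2]$. Its Fourier transform $G_i$ is supported in $\mathcal F=[-f_{\rm Nyq}/2,f_{\rm Nyq}/2]$. It arrives as a plane wave from a direction $u_i$, a unit vector in $\R^d$. A sensor at $p_n\in\R^d$ receives
\begin{equation}\label{eq:field}
\sum_i g_i(t+p_n\cdot u_i).
\end{equation}
This is the model of \cite{cascade} before the delay in the envelope $s_i$ is neglected.

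\begin{definition}
The set $\mathcal M$ consists of all scenes with at most $M$ transmissions, with arbitrary carriers, directions and waveforms. Two scenes are equal if, for every direction, the same total signal arrives from that direction.
\end{definition}

Recovering a scene thus gives the DOAs and, paired with each DOA, its waveform and spectrum. It gives the carriers to the extent that they are defined by the signal, for instance as the centers of separated bands.

\subsection{Sampling Scheme}

Each of the $N$ sensors multiplies its input by the same periodic function
\[
\psi(t)=\sum_\nu\psi_\nu e^{j2\pi\nu f_pt}.
\]
It then applies an ideal low-pass filter with cut-off $f_p/2$ and samples at rate $f_p$. As in \cite{cascade}, we assume throughout that
\[
f_p\ge B,\qquad \psi_\nu\ne0\ \text{ for }|\nu|\le\lceil f_{\rm Nyq}/(2f_p)\rceil .
\]
An array \emph{recovers} $\mathcal M$ if different scenes in $\mathcal M$ produce different sample sequences. ``Almost every array'' refers to Lebesgue measure on $p=(p_1,\dots,p_N)\in\R^{dN}$.

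\section{MWC on a Generic Array}\label{sec:main}

\subsection{Frequency Domain Analysis}

Up to a constant factor, the discrete-time Fourier transform of the samples of sensor $n$ is
\begin{equation}\label{eq:dtft}
X_n(f)=\sum_{i,\nu}\psi_\nu G_i(f-\nu f_p)\,e^{j2\pi(f-\nu f_p)p_n\cdot u_i}
\end{equation}
for $|f|\le f_p/2$. Since $f_p\ge B$, each transmission contributes at most one term for almost every $f$. The steering vector of the pair $(\nu,u)$ is
\begin{equation}\label{eq:steer}
\mathbf a_{\nu,u}(f)=\big[e^{-j2\pi\nu f_p\,p_n\cdot u}\;e^{j2\pi f\,p_n\cdot u}\big]_{n=1}^N .
\end{equation}
Aliases of a single direction are handled by a dimension count of the kind used in \cite{sontag}.

\begin{lem}\label{lem:alias}
For almost every array the following holds. For every unit vector $u$ and all distinct integers $\nu_1,\dots,\nu_s$, any $s+d-1$ rows of $[e^{-j2\pi\nu_lf_p\,p_n\cdot u}]_{n,l}$ have rank $s$.
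\end{lem}

\begin{IEEEproof}
Suppose the rank is smaller. Border a maximal nonsingular minor by one more column and by a row with a variable delay $\tau$ in place of $p_n\cdot u$. The determinant is a nonzero exponential sum in $\tau$. It vanishes at $\tau=p_n\cdot u$ for $d$ rows outside the minor, and each of these is a simple zero of some derivative in $\tau$. The resulting $d$ equations have independent differentials, as each involves a different one of these rows. Hence all such $(p,u)$ lie in countably many manifolds of dimension $dN+(d-1)-d$. Their projections to $\R^{dN}$ are null sets.
\end{IEEEproof}

We need only two properties of the steering matrix.

\begin{definition}
A \emph{system} is an $N\times k$ matrix
\[
\A(z)=\big[\kappa_{nl}\,e^{z\,p_n\cdot u_l}\big],\qquad z\in\C,
\]
where $u_1,\dots,u_k$ are unit vectors, not necessarily distinct, and:
\begin{itemize}
\item (a1) the coordinates of $p$ are algebraically independent over $\Q$;
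\item (a2) all $\kappa_{nl}\in\C$ are nonzero, and any $s$ columns of $[\kappa_{nl}]$ with a common direction have rank $s$ on any $s+d-1$ rows.
\end{itemize}
Ranks and kernels of $\A$ are taken over the meromorphic functions of $z$.
\end{definition}

Submatrices of systems are systems. By Lemma~\ref{lem:alias}, for almost every array the vectors (\ref{eq:steer}) of any distinct pairs $(\nu,u)$ form a system, with $z=j2\pi f$.

\subsection{Recovery Conditions}

\begin{thm}\label{thm:rank2}
Let $d=2$. Every system with $N\ge k+1$ has rank $k$.
\end{thm}

\begin{thm}\label{thm:rank3}
Let $d=3$. There is an absolute constant $N_*$ such that every system with $N\ge\max\{k+2,N_*\}$ has rank $k$.
\end{thm}

These two theorems yield our recovery guarantee.

\begin{thm}\label{thm:rec}
Consider the sampling scheme of Section~\ref{sec:model}. If either
\begin{itemize}
\item (c1) $d=2$ and $N\ge2M+1$, or
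\item (c2) $d=3$ and $N\ge\max\{2M+2,N_*\}$,
\end{itemize}
then almost every array of $N$ sensors recovers $\mathcal M$.
\end{thm}

\begin{IEEEproof}
Suppose two scenes have the same samples. Subtract their expansions (\ref{eq:dtft}) and collect terms with equal $(\nu,u)$. For almost every $f$, we obtain a vanishing combination of at most $2M$ vectors $\mathbf a_{\nu,u}(f)$ from a fixed finite list. By Theorem~\ref{thm:rank2} or~\ref{thm:rank3}, every such set of vectors has a maximal minor which is a nonzero entire function of $f$. All coefficients therefore vanish for almost every $f$. Since $\psi_\nu\ne0$, the scenes are equal.
\end{IEEEproof}

\subsection{Minimal Sampling Rate}

\begin{thm}\label{thm:lower}
If $2Mf_p\le f_{\rm Nyq}$, then no array with $N\le2M+d-2$ recovers $\mathcal M$. This remains true for scenes with disjoint bands.
\end{thm}

\begin{IEEEproof}
Adding sensors if necessary, let $N=2M+d-2$. Choose $u$ with $p_1\cdot u=\dots=p_d\cdot u$. The $2M$ vectors $\mathbf a_{\nu,u}(f)$, $-M<\nu\le M$, form a matrix with at most $2M-1$ distinct rows. By Cramer's rule, it has a nonzero kernel vector $(w_\nu(f))$ that is entire in $f$.

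Define $2M$ transmissions from $u$ by
\[
G_\nu(f-\nu f_p)=(-1)^\nu w_\nu(f)/\psi_\nu
\]
for $(f_p-B)/2\le f\le f_p/2$, and by zero elsewhere. Their bands are disjoint and lie in $\mathcal F$. The even and the odd indices form two different scenes in $\mathcal M$, and by (\ref{eq:dtft}) their samples agree.
\end{IEEEproof}

When $2Mf_p\le f_{\rm Nyq}$, the minimal number of sensors is therefore exactly $2M+1$ in the plane, and exactly $2M+2$ in space for large $M$. With $f_p=B$, the total rates are $(2M+1)B$ and $(2M+2)B$.

\subsection{Reconstruction}

For candidate carriers and directions, form at each $f$ the matrix of the distinct active vectors (\ref{eq:steer}). Accept the candidate if $[X_n(f)]_n$ lies in its range for almost every $f$, and then apply the pseudoinverse. The true parameters are accepted. The proof of Theorem~\ref{thm:rec} is pointwise in $f$, so under its conditions every accepted candidate returns the true scene. This is a nonconvex search over $dM$ real parameters.

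\subsection{Comparison with CaSCADE}

Theorem~\ref{thm:rec} uses the front-end and the sensor count of \cite{cascade}, without its assumptions on the sources. The change of geometry is essential. A wave traveling along one arm of an L-shaped array reaches all sensors of the other arm simultaneously. The proof of Theorem~\ref{thm:lower} then shows that each arm needs $2M$ sensors to recover $\mathcal M$, or $4M-1$ in total.

The planar lower bound also holds for the half-plane $|\theta|<90^\circ$ used in \cite{cascade}. Either some baseline has a normal in this range, or all sensors lie on a line parallel to the $x$ axis and confuse $\theta$ with $-\theta$.

\section{Planar Arrays}\label{sec:plane}

In both rank proofs, $v_1,\dots,v_q$ denote the distinct directions of a system and $m_1,\dots,m_q$ their multiplicities. Let $\delta\le(d-1)q$ be the transcendence degree of the field $\Q(v)$ generated by their coordinates. By (a1), we have the following counting principle.
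\begin{itemize}
\item[(T)] If $p$ satisfies $e$ independent affine equations with coefficients in a field of transcendence degree $\tau$ over $\Q$, then $e\le\tau$.
\end{itemize}

A \emph{tie} is a pair of bijections $\sigma,\sigma'$, from one set of rows onto one set of columns, such that
\[
\sum_np_n\cdot u_{\sigma(n)}=\sum_np_n\cdot u_{\sigma'(n)}.
\]
In the rest of this section, $d=2$.

\subsection{Deformations that Preserve Ambiguity}

Let $\Lambda$ be the linear space of all $y\in\C^{N\times k}$ such that $\sum_ny_{n\sigma(n)}=\sum_ny_{n\sigma'(n)}$ for every tie. It contains $[p_n\cdot u_l]$ and all matrices with constant rows. Write $\A[y]=[\kappa_{nl}e^{y_{nl}}]$.

A minor of $\A(z)$ vanishes identically exactly when the coefficients of each exponent in its expansion sum to zero. Hence:
\begin{itemize}
\item[(V)] A minor of $\A(z)$ vanishes identically if and only if the same minor of $\A[y]$ vanishes on $\Lambda$. This also holds when some $\kappa_{nl}$ are replaced by zero.
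\end{itemize}

\begin{lem}\label{lem:deform}
Let $P=\{x\in(\C^2)^N:[x_n\cdot u_l]\in\Lambda\}$.
\begin{enumerate}
\item $\dim P\ge2N-\delta$.
\item Let $q\ge2$ and $n\ne m$. Some $y\in\Lambda$ vanishes outside rows $n,m$, is nonconstant in at least one of them, and has equal columns for equal directions.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The space $P$ contains $p$ and is defined by linear equations over $\Q(v)$, so (T) gives the first claim.

For the second, replace each $v_i$ by an unknown $w_i\in\R^2$, with $w_1=0$. Require that the matrix with entries $x_n\cdot w_i$, with columns repeated according to $m_i$, lie in $\Lambda$. This is a homogeneous linear system in $w$ whose coefficients are integer linear forms in $x$. For $x=p$ it has the nonzero solution $w_i=v_i-v_1$. By (a1), its minors of order $2q-2$ vanish identically, so there is a nonzero solution for every $x$. Take $x_n=(1,0)$, $x_m=(0,1)$ and all other positions zero.
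\end{IEEEproof}

A \emph{piece} of a row is obtained by keeping the entries whose directions lie in a nonempty proper subset of $\{v_1,\dots,v_q\}$ and setting the rest to zero. A row is \emph{split} if one of its pieces lies in the span of the other rows.

\begin{lem}\label{lem:split}
Suppose that deleting a set $S$ of rows does not lower the rank. Let $y\in\Lambda$ vanish outside $S$ and have equal columns for equal directions. If row $n$ of $y$ is nonconstant, then each of its level sets defines a piece of row $n$ of $\A$ lying in the span of the rows outside $S$.
\end{lem}

\begin{IEEEproof}
Fix a generic $z$ and multiply every $A_{ml}(z)$ by $e^{ty_{ml}}$. By (V), the rank does not increase, and the rows outside $S$ are unchanged. Their span therefore contains $[A_{nl}(z)e^{ty_{nl}}]_l$ for all $t$. Now separate the different exponentials in $t$.
\end{IEEEproof}

\subsection{Systems with Split Rows}

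The next proposition is the main step.

\begin{prop}\label{prop:key}
Consider a system with $k\ge2$ such that:
\begin{itemize}
\item (c1) its rank is $k-1$, also after any one row is deleted;
\item (c2) every $(s+1)\times s$ submatrix with $s<k$ has rank $s$.
\end{itemize}
Then neither of the following can hold:
\begin{enumerate}
\item $N=k+1$, and at most one row is not split;
\item $N=k\ge5$, all rows are split, and $\sum_lu_l\ne0$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Suppose one of them holds. The kernel is a line, and by (c2) its generator has no zero coordinate. Split rows exist, so $q\ge2$. If $q=2$, the part of the generator belonging to $v_1$ is annihilated by at least $N-1$ rows, contradicting (c1). Hence $q\ge3$.

\emph{Step 0: A family of arrays with the same kernel.}
For $x\in P$, consider $[\kappa_{nl}e^{x_n\cdot u_l}]$. By (V) and $\C p\subset P$, it has, for generic $x$, the same ranks of submatrices and the same split rows as $\A$. Let $c(x)$ be its kernel vector, normalized by $c_1=1$, and set
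\[
b_{ni}(x)=\sum_{l:\,u_l=v_i}\kappa_{nl}c_l(x),\qquad
F_n(\xi)=\sum_ib_{ni}(x)e^{\xi\cdot v_i}.
\]
Then $F_n(x_n)=0$. For a split row, two complementary partial sums of $F_n$ vanish at $x_n$.

We work near a generic point $x^0\in P$. There, the differential $dc$ has constant rank. Moreover, any partial sum of $F_n$ at $x_n$, and any integer polynomial in the derivatives of $F_n$ at $x_n$, vanishes identically on $P$ if it vanishes at $x^0$. These are countably many requirements.

Let $Z_i$ be the set of rows with $b_{ni}=0$. Let $\rho_i$ be the rank of $[\kappa_{nl}]$ on these rows and the columns of $v_i$. Since $c$ has no zero coordinate, $\rho_i\le m_i-1$. By (a2), $|Z_i|\le\rho_i+1$, and $Z_i$ is empty if $\rho_i=0$. With $\zeta=\sum|Z_i|$ and $\rho=\sum\rho_i$, we get
\begin{equation}\label{eq:zeros}
\zeta\le2\rho,\qquad \zeta\le\rho+k-q .
\end{equation}
The equations $b_{ni}=0$ confine $c$ to a fixed space $\bigoplus_i\mathcal C_i$ of dimension $k-\rho$, with one summand per direction.

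Let $\Phi$ be the germ at $x^0$ of the manifold $\{x\in P:c(x)=c(x^0)\}$. Its dimension $\varphi$ satisfies
\begin{equation}\label{eq:fiber}
\varphi\ge2N-\delta-\rank dc\ge2N-\delta-k+1+\rho .
\end{equation}
On $\Phi$, the functions $F_n$ are fixed. Call row $n$ \emph{void} if all $b_{ni}$ vanish and \emph{full} if none does. Unless the row is void, $x_n$ is confined to the curve $F_n=0$ and contributes at most one to $\varphi$.

Call a full row \emph{straight} if $F_n$ vanishes on a line $x_n^0+\C\eta$. Then every $v_i$ shares the value $\eta\cdot v_i$ with another direction, so $\eta$ can be taken real. A line meets the circle at most twice. Thus reflection in the \emph{axis} $\R\eta$ matches the directions in $q/2$ pairs $\{i,i'\}$, and
\begin{equation}\label{eq:pair}
b_{ni}\,e^{x_n\cdot(v_i-v_{i'})}+b_{ni'}=0
\end{equation}
for each pair, identically on $P$. In particular $q\ge4$. Let $n_s$ be the number of straight rows.

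\emph{Step 1: If $n_s=0$, then $\delta\le q/2$.}
By (\ref{eq:zeros}), (\ref{eq:fiber}) and $\delta\le q$,
\[
\varphi\ge2(N-k)+1+\zeta .
\]
Rows that are not full contribute at most $\zeta$ to $\varphi$. Full rows that are not split contribute at most $N-k$. So some full split row $n$ moves on $\Phi$. We obtain a nonconstant holomorphic arc $\xi(t)$ through $x_n^0$ on which two complementary partial sums of $F_n$ vanish. Since $n_s=0$, the arc lies in no line.

We use Ax's theorem \cite{ax}: if holomorphic germs $y_1(t),\dots,y_r(t)$ are linearly independent over $\Q$ modulo constants, then $\C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\C$.

Let $w_1,\dots,w_r$ be a basis of the additive group generated by the $v_i$, and put $y_a=\xi(t)\cdot w_a$. The theorem applies because the arc lies in no line. The $y_a$ have transcendence degree at most two, so the $e^{y_a}$ have transcendence degree at least $r-1$. The Laurent polynomials vanishing at $(e^{y_a})_a$ thus form a prime ideal of height at most one. It contains both partial sums, so it is generated by one nonunit $G$ dividing both.

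Identify exponents of Laurent monomials with vectors in $\R^2$, and let $W$ be the $\Q$-span of the differences of exponents of $G$. Then $W\ne0$. Subdivide each of the two partial sums according to cosets of $W$. Every nonempty part is again a multiple of $G$. Its Newton polytope in $\R^r$ contains a translate of that of $G$, so the differences of its directions span $W$.

The smallest part has at most $q/2$ directions. Their coordinates generate a field $E$ of transcendence degree at most $q/2$, and $W\subset E^2$. For any $v_i$, choose another $v_{i'}$ in its part and let $w=v_i-v_{i'}\in W$. The equations $2v_i\cdot w=|w|^2$ and $|v_i|=1$ show that $v_i$ is algebraic over $E$. Hence $\delta\le q/2$.

\emph{Step 2: A curvature bound.} We claim that
\begin{equation}\label{eq:curv}
2\varphi\le N+\zeta+n_s .
\end{equation}
For a nonvoid row, let $\mu_n\ge1$ be the order of the zero of $F_n$ at $x_n^0$. Choose a partial derivative $H_n$ of $F_n$ of order $\mu_n-1$ with nonzero gradient there. Write $H_n(\xi)=h_n(\xi)c(x)$, where $h_n$ is a row vector. By genericity, $h_n(x_n)c(x)=0$ on $P$. If $x_n$ moves on $\Phi$, it traces the smooth curve $H_n=0$, which then lies in $F_n=0$.

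Let $a,a'$ belong to the tangent space $\ker dc$ of $\Phi$. Since $P$ is linear, differentiating twice in these directions gives
\begin{equation}\label{eq:second}
\nabla^2H_n(a_n,a'_n)+h_n(x_n^0)\,d^2c(a,a')=0 .
\end{equation}
The same identity holds with $F_n$ and the original row in place of $H_n$ and $h_n$. For void rows its Hessian term is zero. This is also so when $\mu_n\ge2$, since $\nabla F_n=0$ and $a_n,a_n'$ are zero or tangent to a smooth curve in $F_n=0$.

List all original rows, together with $h_n(x_n^0)$ for $\mu_n\ge2$. All of them annihilate $c$, so by (c1) each lies in the span of the others. They therefore satisfy a linear relation with no zero coefficient. Applying it to the identities above yields
\begin{equation}\label{eq:iso}
\sum_{n\text{ nonvoid}}\gamma_n\nabla^2H_n(a_n,a'_n)=0,\qquad\gamma_n\ne0 .
\end{equation}

Suppose there are $n_0$ void rows, $n_1$ nonvoid rows moving along lines, and $n_2$ nonvoid rows moving along other curves. Only the last kind contributes to (\ref{eq:iso}). For such a row, $\nabla^2H_n$ is nonzero on the tangent line. Otherwise, by genericity, it would vanish on all tangent lines along the curve, and the curve would be a line.

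The projection of $\ker dc$ to these $n_2$ tangent lines is thus totally isotropic for a nondegenerate bilinear form. Its dimension is at most $n_2/2$. Consequently
\[
2\varphi\le4n_0+2n_1+n_2\le N+3n_0+n_1 .
\]
A void row has $q\ge3$ zero coefficients. A row moving along a line is straight or has a zero coefficient. This proves (\ref{eq:curv}).

\emph{Step 3: No axis.}
If $n_s=0$, Step 1 and (\ref{eq:zeros}), (\ref{eq:fiber}), (\ref{eq:curv}) give $3N+2\le2k+q\le3k$. This is false.

\emph{Step 4: One or more axes.}
Choose $a\in\{1,2\}$ distinct axes and a straight row for each. Let $o$ be the number of components of the union of their matchings. If $a=1$, then $o=q/2$. If $a=2$, the matchings share no pair, so $o\le q/4$. In that case the product of the reflections has finite order, so one axis is algebraic over the other. The axes and one direction per component determine all directions. Hence $\delta\le o+1$.

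Equation (\ref{eq:pair}) involves $x_n$ only through its component normal to the axis. Fix these $a$ components. A spanning forest of the matchings then gives $q-o$ fixed linear equations for $c$. Each is nonzero on both summands $\mathcal C_i,\mathcal C_{i'}$ that it involves, since the row is full. Removing leaves one at a time shows that the equations are independent on $\bigoplus\mathcal C_i$. Therefore
\[
\rank dc\le a+k-1-\rho-(q-o).
\]
With (\ref{eq:zeros}), (\ref{eq:fiber}) and (\ref{eq:curv}), this gives
\begin{equation}\label{eq:ns}
n_s\ge3N-2k+2q-4o-2a .
\end{equation}

On the straight rows with a given axis, the columns of each matched pair $\{i,i'\}$ are dependent. By (c2), the number of these rows is at most
\begin{equation}\label{eq:axis}
\min_{\{i,i'\}}(m_i+m_{i'})\le k/2 .
\end{equation}
If there is only one axis, (\ref{eq:ns}) gives $3N-2k-2\le k/2$. This fails both for $N=k+1$ and for $N=k\ge5$.

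If there are at least two, (\ref{eq:ns}) gives $N\ge n_s\ge3N-2k+q-4$. Hence $N=k=n_s$ and $q=4$. The directions form a rectangle, and there are exactly two axes. Equality must hold in (\ref{eq:axis}) for both, so the multiplicities along each side sum to $k/2$. Opposite vertices then have equal multiplicities, and $\sum_lu_l=0$. This was excluded.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:rank2}}

\begin{IEEEproof}
Take a counterexample with $N=k+1$ and $k$ minimal. By (a2), $k\ge q\ge2$. Minimality gives condition (c2) of Proposition~\ref{prop:key}, and hence (c1). The left kernel has dimension two, and each coordinate $\gamma\mapsto\gamma_n$ is a nonzero functional on it.

Deleting rows $n,m$ preserves the rank exactly when their functionals are independent. In that case, Lemmas~\ref{lem:deform} and~\ref{lem:split} show that one of the two rows is split. By Proposition~\ref{prop:key}, there are two rows $m,m'$ that are not split. Their functionals must be proportional.

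Let $S$ be the support of a nonzero left kernel vector with $\gamma_m=0$, and let $h=|S|$. Then $2\le h\le k-1$. The rows in $S$ span a space $\mathcal R$ of dimension $h-1$, also after any one of them is deleted.

For $n\in S$, take $y$ from Lemma~\ref{lem:deform} for the pair $n,m$. Row $m$ of $y$ is constant, since otherwise $m$ would be split. So row $n$ is nonconstant. Apply Lemma~\ref{lem:split} to the subsystem with rows $S$, deleting only $n$. Every level set of row $n$ of $y$ then defines a piece lying in $\mathcal R$.

By (c2), any $h-1$ columns are independent on $S$. A nonzero vector of $\mathcal R$ thus has at most $h-2$ zeros, and every level set has at least $k-h+2$ columns. There are at least two level sets, so $2h\ge k+4\ge h+5$. Moreover, any $h$ columns meet every level set.

Since $h<k$ and $q\ge2$, some two sets of $h$ columns differ by an exchange of two unequal directions. For one of these sets, $\sum u_l\ne0$. Together with the rows $S$, it forms a square system of size $h\ge5$ which satisfies (c1) and (c2) and has all rows split. This contradicts Proposition~\ref{prop:key}.
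\end{IEEEproof}

\section{Volumetric Arrays}\label{sec:space}

Now let $d=3$. All implied constants are absolute.

\subsection{Few Directions}

\begin{lem}\label{lem:few}
For every $q_0$ there is $N_1$ such that any system with $q\le q_0$ and $N\ge\max\{k+2,N_1\}$ has rank $k$.
\end{lem}

\begin{IEEEproof}
Associate with each tie the vector $w=(u_{\sigma(n)}-u_{\sigma'(n)})_n$, set to zero on unused rows. By (T), these vectors span a space of dimension at most $2q_0$. Each coordinate takes at most $q_0^2$ values, so there are at most $T=q_0^{4q_0}$ of them.

Let $v_1$ have the largest multiplicity. Since $\sum_nw_n=0$, each nonzero $w$ has a row $n$ with $w_n\ne0$ and $w_n\cdot v_1\le0$. In a tie with this vector, $u_{\sigma(n)}\ne v_1$. Let $S_0$ consist of one such row for each $w$, so $|S_0|\le T$.

It suffices to find disjoint sets of $m_i$ rows on which the blocks of $[\kappa_{nl}]$ belonging to $v_i$ are nonsingular, with rows of $S_0$ used only for $v_1$. Indeed, the corresponding term in the Laplace expansion of the $k\times k$ minor is nonzero. By the choice of $S_0$, no other term has its exponent.

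Let $r_i(S)$ be the rank of the $i$th block on rows $S$. By the matroid union theorem \cite{oxley}, the desired sets exist if
\[
N-|S|+r_1(S)+\sum_{i\ge2}r_i(S\setminus S_0)\ge k
\]
for every $S$. This is clear if all these ranks are full. If $r_1(S)<m_1$, then (a2) gives $r_1(S)\ge|S|-2$, which suffices. In the remaining case, (a2) bounds the left side below by $N-2+m_1-T$. This is at least $k$ if $m_1\ge T$. Otherwise $k\le q_0T$, and $N_1=(q_0+1)T+2$ suffices.
\end{IEEEproof}

\subsection{Dependencies Involving Many Rows}

Let $K$ be the field generated over $\C$ by the functions $e^{zp_n\cdot v_i}$. The \emph{degree} of a nonzero exponential sum is its largest exponent, and degree extends to quotients by subtraction. In a vanishing sum of nonzero terms, the largest degree occurs at least twice. A complex subspace of $K$ of dimension $s$ contains at most $s$ degrees.

\begin{prop}\label{prop:core}
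There is $N_0$ such that no system with $N\ge N_0$, $k\le N$ and $q\ge3$ has both a kernel vector and a left kernel vector without zero coordinates.
\end{prop}

\begin{IEEEproof}
Let $c,\gamma$ be such vectors. Both kernels are defined over $K$, so we may take $c,\gamma$ over $K$. Put
\[
b_{ni}=\sum_{l:\,u_l=v_i}\kappa_{nl}c_l,\qquad R_{ni}=\gamma_nb_{ni}e^{zp_n\cdot v_i}.
\]
Then $\sum_iR_{ni}=0$ for each $n$.

The point $(p,v)$ is a nonsingular generic point of the smallest algebraic set over $\Q$ containing it. Let $\mathcal X$ be a small connected neighborhood of $(p,v)$ in the real locus of this set. On this analytic manifold, $p$ is a submersion and $v$ has rank $\delta$. Let $V$ be the real span of the functions $v_i:\mathcal X\to\R^3$, and let $r=\dim V$. Then $r\le N$ and $\delta\le3r$.

Let $\mathcal E$ be the real span of the functions $p_n\cdot v_i$ on $\mathcal X$. An integer relation among the numbers $p_n\cdot v_i$ holds on all of $\mathcal X$, so we may regard degrees as elements of $\mathcal E$. A linear functional $\lambda$ on $\mathcal E$ defines a derivation of $K$ by $e^{z\alpha}\mapsto\lambda(\alpha)e^{z\alpha}$. Apply it to $\A c=0$ and multiply by $\gamma^T$. We get
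\begin{equation}\label{eq:der}
\sum_{n,i}R_{ni}\,\lambda(p_n\cdot v_i)=0 .
\end{equation}

\emph{Step 1: $\dim\mathcal E\le Nr/2+O(N^{3/2})$.}
Let $\beta_i$ be the largest degree of the $c_l$ with direction $v_i$. Call $(n,i)$ \emph{regular} if $b_{ni}$ has degree $\beta_i$. For fixed $i$, the other rows of $[\kappa_{nl}]$ annihilate a nonzero vector of leading coefficients. By (a2), there are at most $m_i+1$ of them. So at most $2N$ pairs are irregular.

Let $e_n$ be the largest number of disjoint pairs $\{i,i'\}$ with
\[
\beta_i+p_n\cdot v_i=\beta_{i'}+p_n\cdot v_{i'} .
\]
By (T), at most $3|Y|$ rows have such a pair inside a given set $Y$ of directions. For an integer $s\ge1$, choose $Y$ by keeping each direction independently with probability $s^{-1/2}$. A row with $e_n\ge s$ has a pair in $Y$ with probability at least $1/2$. There are thus at most $6q/\sqrt s$ such rows, and $\sum_ne_n\le12q^{3/2}$.

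Let $\mathcal E_0$ be spanned by all $\deg\gamma_n$, all $\beta_i$, and the $p_n\cdot v_i$ of irregular pairs. Then $\dim\mathcal E_0\le4N$. List the distinct values of $\deg R_{ni}$ at regular pairs in decreasing order. Call a value \emph{new} if it is outside the span of $\mathcal E_0$ and the earlier values. There are at least $\dim\mathcal E-4N$ new values.

For a new value, choose $\lambda$ equal to one on it and zero on $\mathcal E_0$ and the earlier values. By (\ref{eq:der}), the value occurs at two regular pairs. At most $\sum e_n$ values occur twice in one row, so the other new values occur in two rows. A row contains at most $r$ new values, since the corresponding functions $p_n\cdot v_i$ are independent. This proves the bound.

\emph{Step 2: $\dim\mathcal E\ge(\frac12+\frac1{288})Nr-O(r)$.}
Let $\mathcal L$ be the kernel of the surjection $V^N\to\mathcal E$ given by $(w_n)\mapsto\sum p_n\cdot w_n$. Start with $V_0=V$. Given $V_a\ne0$, choose a generic $x\in\mathcal X$ and put
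\[
V_{a+1}=\{w\in V_a:w(x)=0\}.
\]
Write $y=r-\dim V_a$ and $d_a=\dim V_a/V_{a+1}\in\{1,2,3\}$. Let $\delta_a$ be the rank at $x$ of the map on $\mathcal X$ given by a basis of $V_a$.

Differentiate a relation $(w_n)\in\mathcal L\cap V_a^N$ along a tangent vector $\xi$ in the kernel of the differential of this map. We find $\sum_ndp_n(\xi)\cdot w_n(x)=0$. The vectors $dp(\xi)$ fill a space of codimension at most $\delta_a$. Hence
\[
\dim(\mathcal L\cap V_a^N)-\dim(\mathcal L\cap V_{a+1}^N)\le\delta_a .
\]

Near $x$, the values of $V_a$ lie in a subspace of $\R^3$ of dimension $d_a$, which depends on at most two parameters. So $\delta_a\le d_a(r-y)+2$. Alternatively, fix this subspace and the values of $y$ functions spanning a complement of $V_a$. Each $v_i$ then lies in the intersection of the unit sphere with a fixed affine space of dimension $d_a$. So $\delta_a\le3y+2+(d_a-1)q$. Together,
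\[
\delta_a\le d_a\min\{r-y,\ 3y+2N/3\}+2 .
\]
Summing over $a$ and comparing with the integral over $y\in[0,r]$ gives
\[
\dim\mathcal L\le\frac{r^2}2-\frac{(r-2N/3)_+^2}8+O(r).
\]
Both for $r\le5N/6$ and for $5N/6\le r\le N$, this is at most $(\frac12-\frac1{288})Nr+O(r)$, as required.

Steps 1 and 2 imply $r=O(\sqrt N)$, and so $\delta=O(\sqrt N)$.

\emph{Step 3: $N=O(\delta+1)$.}
Let $J_n=\sum_iR_{ni}v_i\in K^3$. In (\ref{eq:der}), take $\lambda$ to be differentiation at $(p,v)$ along a tangent vector with $dv=0$. This shows that $(J_n)_n$ is orthogonal to a real subspace of codimension at most $\delta$. The nonzero linear combinations of its coordinates therefore have degrees in a set $\Delta$ of size at most $\delta$.

No row has exactly one nonzero $b_{ni}$. Let $n_0$ rows have none and $n_2$ rows have exactly two. Define $Z_i$, $\rho_i$ and $\rho$ as in Section~\ref{sec:plane}. Now (a2) gives $|Z_i|\le\rho_i+2$, so
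\[
\rho\ge\max\{0,\ qn_0+(q-2)n_2-2q\}\ge2n_0+n_2-6 .
\]
For fixed $i$, the nonzero $b_{ni}$ have at most $m_i-\rho_i$ different degrees $\beta_{ni}$. Regard each such value, labeled by $i$, as a parameter. The number of parameters is
\begin{equation}\label{eq:t}
t\le N-2n_0-n_2+6 .
\end{equation}

In each nonzero row of $[R_{ni}]$, the largest degree occurs at two indices $i,i'$. Thus
\begin{equation}\label{eq:top}
p_n\cdot(v_i-v_{i'})=\beta_{ni'}-\beta_{ni}.
\end{equation}
For a row with at least three nonzero entries, we seek a second independent equation over the field generated by $v$, $\Delta$ and the parameters. No three directions are collinear. So if the largest degree occurs at a third index, we have such an equation.

Otherwise, $(v_i-v_{i'})\cdot J_n$ has degree $\deg R_{ni}$, which therefore lies in $\Delta$. Choose a real $\eta$ orthogonal to $v_i-v_{i'}$ but to no $v_h-v_i$ with $h\ne i,i'$. Then
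\[
\eta\cdot J_n=\sum_{h\ne i,i'}R_{nh}\,\eta\cdot(v_h-v_i).
\]
If the largest degree here occurs only at $h$, it lies in $\Delta$. The difference $\deg R_{nh}-\deg R_{ni}$ then gives the second equation. If it occurs at $h$ and $h'$, we get (\ref{eq:top}) for that pair. This is independent of the first equation unless $v_h-v_{h'}$ is parallel to $v_i-v_{i'}$. Let $n_\parallel$ rows fall under this exception.

Each exceptional row gives a nontrivial linear relation over $\Q(v)$ among four parameters. Let $s$ be the rank of these relations. By (T) and (\ref{eq:top}), $N-n_0\le\delta+t-s$, so $s\le\delta+6$ by (\ref{eq:t}). All the relations together involve at most $4s$ parameters. Applying (T) to the exceptional rows alone gives $n_\parallel\le\delta+4s=O(\delta+1)$.

Finally, apply (T) to the equations found for the other rows:
\[
2(N-n_0-n_2-n_\parallel)+n_2\le2\delta+t .
\]
By (\ref{eq:t}), $N\le2\delta+2n_\parallel+6=O(\delta+1)$. Since $\delta=O(\sqrt N)$, this bounds $N$.
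\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:rank3}}

\begin{IEEEproof}
Suppose $N\ge k+2$ and $\rank\A<k$. By Lemma~\ref{lem:few}, it suffices to bound $q$ by an absolute constant. Assume $q\ge4$. Enlarge $N_0$ so that it is at least $4$ and at least the constant of Lemma~\ref{lem:few} for $q_0=2$. Call a minimal dependent set of rows or columns a \emph{circuit}.

Suppose a row circuit has $h\ge N_0$ rows. Then $h\le k$, and we may choose $h$ columns that include four different directions. On the $h$ rows, these columns contain a column circuit. Any two directions account for at most $h-2$ of them, so by Lemma~\ref{lem:few} this circuit has at least three directions. The resulting subsystem contradicts Proposition~\ref{prop:core}. Hence all row circuits have fewer than $N_0$ rows.

The left kernel has dimension at least three and is spanned by the dependencies of circuits. So some set $S$ of at most $3N_0$ rows supports three independent dependencies. Fix a dependency $\gamma$ for each circuit in $S$. For a direction $v_i$, join $n,m\in S$ by an edge if, for some such circuit containing both,
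\begin{equation}\label{eq:edge}
(p_n-p_m)\cdot v_i=\deg\gamma_m-\deg\gamma_n .
\end{equation}
Each $\gamma$ annihilates a column with direction $v_i$, so every circuit in $S$ contains an edge.

This graph contains a forest with three edges. Otherwise, deleting at most two vertices would remove all edges, although the remaining rows would still contain a circuit. By (a1), the three differences $p_n-p_m$ along the forest are linearly independent. Thus (\ref{eq:edge}) determines $v_i$. There are at most $(|S|^22^{|S|})^3$ choices of three such equations, which bounds $q$.
\end{IEEEproof}

\section{Conclusion}

We determined the number of sensors needed for blind recovery of $M$ arbitrary plane waves, with exact delays, noiseless samples and one identical MWC channel per sensor. When $2Mf_p\le f_{\rm Nyq}$, this number is $2M+1$ in the plane for every $M$, and $2M+2$ in space for large $M$. Almost every geometry attains it.

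Our proof gives a very large constant $N_*$, and we do not know whether the three-dimensional result holds for every $M$. The proofs use the variation of the steering vectors within each band, so they do not apply once the narrowband approximation is imposed. This variation is small when the delay across the array is much less than $1/B$. Quantifying the resulting noise sensitivity, and finding an efficient algorithm at the minimal number of sensors, remain open.

\end{document}
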